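# Worst-Case Logarithmic Rates for Transformation Models under Length Bias and Normal Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prevalent cohorts yield length-biased failure times, and their covariates are often mismeasured. For the transformation model with a known error density, Chen (2018) gave root-$n$ limit theorems that leave both the transformation and the covariate distribution unspecified, provided that an extrapolation function is exactly correct. We determine what is possible without that proviso, for bounded covariates and normal measurement error of known covariance. Suppose that the error density has $s\ge1$ exponentially decaying derivatives and that the covariate distribution has $\alpha\ge0$ derivatives in one active coordinate. Under regularity conditions, and in the worst case over the known error density, the minimax rate for the transformation is $(\log\log n/\log n)^{s+\alpha+1}$. With at least two covariates, the corresponding rate for the regression parameter is $(\log\log n/\log n)^{2s+2\alpha+1}$, and for a Baire-generic fixed error density no estimator has a polynomial rate at all parameter values. Such densities lie arbitrarily close to the extreme value and logistic densities.

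**Keywords:** Length-biased sampling; measurement error; minimax lower bound; Möbius map; transformation model.

## 1. Introduction

A prevalent cohort enrols people who have a disease and have not yet failed, so long survival times are over-represented. Let $T^*$ be the time from onset to failure, scaled to lie in $(0,1)$. Let $X^*$ be a $p$-dimensional covariate with distribution $G$. Under stationary incidence, the time $A^*$ from onset to recruitment is uniform on $(0,1)$ and independent of the other variables. A person is enrolled when $A^*\le T^*$, and unstarred letters refer to enrolled people. Follow-up is censored at time $A+C^\circ$.

The transformation model assumes that
$$H(T^*)=-\beta^\top X^*+\epsilon, \tag{1}$$
where $H$ is increasing and unknown. The error $\epsilon$ is independent of $X^*$ and has a known density $f$, with distribution function $F$. Extreme value and logistic errors give the proportional hazards (PH) and proportional odds (PO) models. Shen et al. (2009) studied (1) for length-biased data with exact covariates. Here the covariate is seen only through
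$$W^*=X^*+\eta,\qquad \eta\sim N(0,\Sigma_\eta), \tag{2}$$
where $\eta$ is independent of the other variables and $\Sigma_\eta$ is known and positive definite. The data are $n$ independent copies of $(A,\min\{T,A+C^\circ\},I(T\le A+C^\circ),W)$.

For unbiased samples, root-$n$ estimators that need no model for $G$ exist in the PH model (Kong and Gu 1999) and in the PO model (Sinha and Ma 2016). General transformation models were treated by Cheng and Wang (2001), by Sinha and Ma (2014) with replicates, and by Sudheesh et al. (2022) with instruments. Chen (2018) combined length bias with (1) and (2), using the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994). That paper states root-$n$ limits for $\beta$ and $H$ with a general known $f$ and unspecified $G$ and $H$, assuming that the chosen extrapolation function is the true one.

It is natural to ask whether a better method could remove this assumption. Logarithmic rates are known in other problems with normal noise. Butucea and Taupin (2008) gave logarithmic upper bounds in parametric regression. Wu and Yang (2020) found the rate $\log\log n/\log n$ for a bounded mixing distribution. Chen, Gu and Kwon (2025) ruled out polynomial rates for regression on a nonanalytic function of a latent variable. These results do not settle our question, because for known $H$, model (1) is a linear errors-in-variables model and needs no deconvolution. We know of no earlier lower bound of logarithmic order for (1) and (2).

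In this paper, we show that the assumption cannot be removed, and we find the worst-case rates that replace $n^{-1/2}$. The main new step is an example in which fine oscillations of $G$ and $H$ together imitate a change in a treatment effect.

Section 2 gives an estimator and the theorems. Section 3 describes the example, and Section 4 discusses the scope of the results. Conditions and proofs are in the appendices.

## 2. Main Results

Fix integers $s\ge1$ and $\alpha\ge0$, and put
$$d=s+\alpha,\qquad \ell_n=\frac{\log n}{\log\log n},\qquad \|u\|_{(k)}=\max_{0\le j\le k}\sup_z e^{|z|}|u^{(j)}(z)|.$$
Appendix A defines a class $\mathcal F$ of error densities with $\|f\|_{(s)}\le L$. It also defines a class $\Theta$ of parameters $\theta=(\beta,H,G)$, with $\beta$ in a compact set $\mathcal B$. In $\Theta$, the distribution $G$ has $\alpha$ derivatives in its first coordinate, so $\alpha=0$ imposes no smoothness on $G$.

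### 2.1. Construction of the Estimating Equations

We start from the pairwise comparisons of Cheng et al. (1995). Let $(T^{**},X^{**})$ be an independent copy of $(T^*,X^*)$, and put $V=X^*-X^{**}$. Let $D$ be the distribution function of the difference of two independent errors. For a multi-index $k$, define
$$S_k(t)=E\{(X^*)^kI(T^*>t)\},\qquad S_X(t)=E\{X^*I(T^*>t)\},$$
$$\Gamma(b)=E\{VD(b^\top V)\},\qquad \Lambda(z,b)=E\,F(z+b^\top X^*).$$
Since $P(T^*<T^{**}\mid X^*,X^{**})=D(\beta^\top V)$, we have
$$\Gamma(\beta)=\Psi:=E\{VI(T^*<T^{**})\}=S_X(0)+2\int_0^1S_X\,dS_0, \tag{3}$$
$$\Lambda\{H(t),\beta\}=1-S_0(t). \tag{4}$$

Following Stefanski (1989), let $\mathcal H_k(w)=E(w+\mathrm i\eta)^k$, so that $E\,\mathcal H_k(x+\eta)=x^k$. With $\mu=E(T^*)$, every interval $\mathcal J\subset[0,1]$ satisfies
$$E\{\mathcal H_k(W)I(A\in\mathcal J)\}=\mu^{-1}\int_{\mathcal J}S_k(t)\,dt. \tag{5}$$
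Thus $(A,W)$ determines every $S_k$. For earlier inference from truncation times alone, see Chan (2013).

### 2.2. Corrected Estimating Equations

We combine (3)–(5) with polynomial approximation, as Cai and Low (2011) did for nonsmooth functionals. Put $K=\lfloor\ell_n/20\rfloor$, $n_1=\lceil n^{1/16}\rceil$ and $h=n_1^{-4}$.

**Stage 1 (Moments).** For $jh\le t<(j+1)h\le1$, set
$$\widehat S_k(t)=\frac{\sum_i\mathcal H_k(W_i)I\{jh\le A_i<(j+1)h\}}{\max\{1,\sum_iI(A_i<h)\}},$$
and set $\widehat S_k(1)=0$. With $t_j=j/n_1$, define
$$\widehat\Psi=\widehat S_X(0)+2\sum_{j=0}^{n_1-1}\widehat S_X(t_j)\{\widehat S_0(t_{j+1})-\widehat S_0(t_j)\}.$$

**Stage 2 (Approximation).** Integrate $D$ from zero $2\alpha$ times, and take the best uniform polynomial approximation of degree at most $K$ on $[-4p,4p]$. Let $D_K$ be its derivative of order $2\alpha$. Define $F_K$ from $F$ in the same way, with $\alpha$ in place of $2\alpha$.

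Replacing $D,F$ by $D_K,F_K$ in $\Gamma,\Lambda$ gives functions $\Gamma_K,\Lambda_K$. They are respectively quadratic and linear in the moments $S_k(0)$, $|k|\le K+1$. Substituting $\widehat S_k(0)$ gives $\widehat\Gamma,\widehat\Lambda$.

**Stage 3 (Estimation of $\beta$).** Let $\widehat\beta$ minimize $|\widehat\Gamma(b)-\widehat\Psi|$ over $b\in\mathcal B$.

**Stage 4 (Estimation of $H$).** Let $\widehat H(t)$ minimize $|\widehat\Lambda(z,\widehat\beta)-1+\widehat S_0(t)|$ over $|z|\le2$.

Ties are broken lexicographically.

### 2.3. Theoretical Results

Let $\|\cdot\|_{\mathcal I}$ be the supremum norm on $\mathcal I=[1/4,3/4]$. For a known $f$, define
$$R_n^\beta(f)=\inf_{\widetilde\beta}\sup_{\theta\in\Theta}E_{f,\theta}|\widetilde\beta-\beta|,\qquad R_n^H(f)=\inf_{\widetilde H}\sup_{\theta\in\Theta}E_{f,\theta}\|\widetilde H-H\|_{\mathcal I}.$$
Estimators may depend on $f$ and may be randomized. All three theorems assume the conditions of Appendix A, and $c,C$ denote positive constants independent of $n$.

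**Theorem 2.1.** For every $p\ge1$ and all large $n$, uniformly over $f\in\mathcal F$ and $\theta\in\Theta$:

1. $E|\widehat\beta-\beta|\le C\ell_n^{-(2d+1)}$;
2. $E\|\widehat H-H\|_{\mathcal I}\le C\ell_n^{-(d+1)}$.

**Theorem 2.2.** For all large $n$, with or without censoring:

1. if $p\ge2$, then $\sup_{f\in\mathcal F}R_n^\beta(f)\ge c\,\ell_n^{-(2d+1)}$;
2. if $p\ge1$, then $\sup_{f\in\mathcal F}R_n^H(f)\ge c\,\ell_n^{-(d+1)}$;
3. if $p=1$ and $\alpha=0$, then $\sup_{f\in\mathcal F}R_n^\beta(f)\ge c\,\ell_n^{-(2s+2)}$.

Parts (1) and (2) match Theorem 2.1 up to constants. The least favourable densities and parameters in Theorem 2.2 vary with $n$, whereas the next theorem holds both fixed.

Let $\mathbb F$ be the closure, in the norm $\|\cdot\|_{(s)}$, of the $C^{s+1}$ densities with $\|f\|_{(s+1)}<\infty$. This complete metric space contains the extreme value, logistic and normal densities. Appendix A defines a complete submodel $\Theta_*\subset\Theta$ with a continuous covariate and a binary treatment. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual subsets of these spaces are dense.

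**Theorem 2.3.** Let $p\ge2$, and let $e_n>0$ tend to zero. For every $f$ in a residual subset of $\mathbb F$, and every sequence of estimators $(\widetilde\beta_n,\widetilde H_n)$, there is a residual set of $\theta\in\Theta_*$ on which:

1. $\limsup_n P_{f,\theta}\{|\widetilde\beta_n-\beta|>e_n\ell_n^{-(2d+1)}\}\ge1/3$;
2. $\limsup_n P_{f,\theta}\{\|\widetilde H_n-H\|_{\mathcal I}>e_n\ell_n^{-(d+1)}\}\ge1/3$.

Take $e_n=1/\ell_n$. For the resulting densities, no estimator of $\beta$ or $H$ has a polynomial rate throughout $\Theta_*$. In particular, no extrapolation function, fixed or chosen from the data, makes SIMEX root-$n$ consistent throughout $\Theta_*$.

## 3. An Example with Two Treatment Arms

For a positive integer $N$, a number $0<r<1$ and a phase $\vartheta$, define
$$\kappa_r(t)=2\sum_{k\ge1}\frac{r^k\sin kt}{k},\qquad \chi_\vartheta(z)=z+\frac{\kappa_r(Nz-\vartheta)}N.$$
Each $\chi_\vartheta$ is an increasing diffeomorphism, because $1+\kappa_r'$ is the Poisson kernel.

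**Proposition 3.1.** Let
$$\gamma=\arctan r^2,\qquad \omega=\frac\pi4-\gamma,\qquad \Delta=\frac{2\gamma}N,\qquad \rho=\frac{\sqrt2\,r}{\sqrt{1+r^4}},$$
and let $\Pi(z)=z+\kappa_\rho(Nz)/N$. Then, for both $x=1$ and $x=-1$,
$$\chi_{x\omega+\pi}\{\Pi(z)\}=\chi_{-x\omega}(z)-x\Delta. \tag{6}$$

This is a form of the classical Thomas–Wigner rotation for Möbius maps (Ungar 1988). We explain its role informally here and give the proofs in Appendix C.

Let $\beta=-(1,b)^\top$, and let $X_2^*=x\in\{-1,1\}$ be the treatment. Suppose that $\epsilon=\chi_0^{-1}(\epsilon_0)$, where $\epsilon_0$ has a very smooth density. Suppose also that in arm $x$ the variable $X_1^*+bx$ lies on the lattice $(\vartheta+2\pi\mathbb Z)/N$. Then (1) becomes
$$\chi_\vartheta\{H(T^*)\}=X_1^*+bx+\epsilon_0.$$
A related periodic ambiguity is the reason for requiring a continuous covariate when the error law is unknown, as in Horowitz (1996). Here the error law is known, but the noise hides the position of the lattice once $N$ is a large multiple of $\ell_n$.

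The phase can therefore be changed separately in each arm. By (6), changing the phases and replacing $H$ by $\Pi\circ H$ moves the two arms in opposite directions. This compensates for replacing $b$ by $b-\Delta$.

The proof replaces the lattice by an oscillating density. The smoothness conditions then allow $r$ of order $N^{-d}$. Hence $H$ changes by order $N^{-d-1}$ and $b$ by order $N^{-2d-1}$.

## 4. Discussion

The slow rates come from leaving both $G$ and $H$ unknown. To see this, replace $T^*$ by $(1+T^*)/2$ and suppose that there is no censoring. The lower bounds persist, because our pairs of models are already close before the biased sampling. The weights $1/T_i$ are now bounded, so weighted averages and U-statistics estimate population moments and $\Psi$ at rate $n^{-1/2}$. If $G$ is known, then (3) and (B.3) give a root-$n$ estimator of $\beta$. If $H$ is known, so does the identity
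$$\beta=-\{\operatorname{cov}(W^*)-\Sigma_\eta\}^{-1}\operatorname{cov}\{W^*,H(T^*)\}.$$

The estimator of Section 2.2 uses only $(A_i,W_i)$, while the lower bounds allow complete follow-up. Where the bounds match, follow-up therefore does not improve the worst-case rate. The estimator is designed to establish the rates, and we make no claim about its performance in moderate samples.

Three limitations remain. For one covariate and $\alpha=0$, our bounds for $\beta$ differ by a factor $\ell_n$, and for one covariate and $\alpha\ge1$ we give no lower bound for $\beta$. Theorem 2.3 concerns infinitely many sample sizes rather than all large ones. Finally, the lower bounds apply to densities arbitrarily close to those of the PH and PO models, but make no assertion about these two models themselves.

## Appendix A. Regularity Conditions

The constant $L$ is fixed and sufficiently large in terms of $p,s,\alpha$. We write $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation norm of a signed measure.

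* **(C1)** $\beta\in\mathcal B$. Here $\mathcal B=[-2,2]^p$ if $\alpha=0$, and $\mathcal B=\{b\in[-2,2]^p:|b_1|\ge1/2\}$ otherwise.
* **(C2)** $G$ is supported in $[-1,1]^p$, and the eigenvalues of its covariance matrix are at least $1/L$. Its distributional derivatives satisfy $\|\partial_1^kG\|_1\le L$ for $1\le k\le\alpha$.
* **(C3)** $H$ is an increasing bijection from $(0,1)$ to $\mathbb R$, the function $e^H/(1+e^H)$ is $L$-Lipschitz, and $\|H\|_{\mathcal I}\le2$.
* **(C4)** $f\in C^s$, $\|f\|_{(s)}\le L$, and $f\ge1/L$ on $[-4p-1,4p+1]$.
* **(C5)** $C^\circ$ is independent of $(A,T,W)$ and has a fixed law on $[0,\infty]$.

Conditions (C1)–(C3) define $\Theta$, and (C4) defines $\mathcal F$. Theorem 2.1 does not use (C5).

By (C3), $H'\le4Le^{|H|}$ almost everywhere. The conditional density of $T^*$ therefore satisfies
$$H'(t)f\{H(t)+\beta^\top x\}\le4Le^{2p}\|f\|_{(0)}. \tag{A.1}$$
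If $\|f\|_{(0)}$ is bounded, it follows that $\mu$ is bounded away from zero and that the $S_k$ are uniformly Lipschitz.

For $p\ge2$, we define $\Theta_*$ as follows. Let $\beta=-(1,b,0,\dots,0)^\top$. Let $X_2^*,\dots,X_p^*$ be independent uniform signs, and given them let $X_1^*$ have density $g_{X_2^*}$. Put
$$y(t)=\log\frac t{1-t},\qquad H(t)=y(t)+u\{y(t)\},$$
where $u\in C^1$ has period $2\pi$. Call $(b,u,g_{-1},g_1)$ a *regular point* if

* $|b|<1$ and $\|u\|_\infty+\|u'\|_\infty<1/2$;
* $g_{\pm1}\in C_c^\infty(-1,1)$;
* the inequalities in (C2) are strict.

Let $\Theta_*$ be the closure of the regular points in the norm
$$|b|+\|u\|_\infty+\|u'\|_\infty+\sum_{x=\pm1}\sum_{k=0}^\alpha\|g_x^{(k)}\|_1.$$
This space is nonempty, complete and separable. On it, the derivative of $e^H/(1+e^H)$ is at most $\frac32e^{1/2}$, and $\|H\|_{\mathcal I}\le\log3+\frac12$. Hence $\Theta_*\subset\Theta$.

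## Appendix B. Proof of Theorem 2.1

We first bound the sampling error. For $|k|\le K+1$ and $x\in[-1,1]^p$, normal moment bounds give
$$E\,\mathcal H_k^2(x+\eta)\le(CK)^{K+1}=n^{1/20+o(1)}.$$
By (5) and (A.1), the numerator of $\widehat S_k(t)$ divided by $nh$ has mean $\mu^{-1}\{S_k(t)+O(h)\}$. Its variance is at most $n^{1/20+o(1)}/(nh)$. The sum in the denominator is the case $k=0$, $t=0$, and $S_0(0)=1$.

Apply Chebyshev's inequality and sum over the $h^{-1}$ cells and at most $(K+2)^p$ indices. Outside an event of probability at most $n^{-1/5+o(1)}$,
$$\max_{|k|\le K+1}\sup_t|\widehat S_k(t)-S_k(t)|\le Cn^{-1/8}. \tag{B.1}$$
Both losses are bounded, so the exceptional event contributes negligibly. From now on assume (B.1). The Lipschitz property of $S_k$ gives
$$|\widehat\Psi-\Psi|\le C(n_1^{-1}+n_1n^{-1/8})\le Cn^{-1/16}.$$

Next we bound the approximation error. Jackson's theorem (DeVore and Lorentz 1993, Chapter 7) states that if $\varphi\in C^k[-R,R]$ and $K\ge k$, then some polynomial of degree at most $K$ is uniformly within $C_{k,R}K^{-k}\|\varphi^{(k)}\|_\infty$ of $\varphi$.

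Since $D'(z)=\int f(z+t)f(t)\,dt$, we have
$$D^{(2s+1)}(z)=(-1)^s\int f^{(s)}(z+t)f^{(s)}(t)\,dt.$$
This function is continuous and bounded by $L^2$. Hence $D-D_K=\mathcal E^{(2\alpha)}$ for a function $\mathcal E$ with $|\mathcal E|\le CK^{-2d-1}$ on $[-4p,4p]$.

The law $G_V$ of $V$ is the convolution of $G$ with its reflection. Thus $\|\partial_1^kG_V\|_1\le L^2$ for $k\le2\alpha$. Integration by parts gives
$$\Gamma(b)-\Gamma_K(b)=b_1^{-2\alpha}\int\mathcal E(b^\top v)\,\partial_1^{2\alpha}(vG_V)(dv)=O(K^{-2d-1})$$
uniformly on $\mathcal B$, where the prefactor is one if $\alpha=0$. Since $F\in C^{s+1}$, the same argument gives $|\Lambda-\Lambda_K|\le CK^{-d-1}$ on $[-2,2]\times\mathcal B$.

The polynomials approximating the primitives in Stage 2 are uniformly bounded on $[-4p,4p]$. By their Chebyshev expansions, the absolute values of their monomial coefficients sum to at most $C^K$. After enlarging $C$, the same bound holds for the coefficients of $\Gamma_K$ and $\Lambda_K$ as forms in the moments. Since $C^K=n^{o(1)}$, (B.1) yields
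$$\sup_{\mathcal B}|\widehat\Gamma-\Gamma|\le CK^{-2d-1},\qquad \sup_{[-2,2]\times\mathcal B}|\widehat\Lambda-\Lambda|\le CK^{-d-1}. \tag{B.2}$$

**Proof of Theorem 2.1 (1).** By (C4), $D'\ge2L^{-2}$ on $[-4p,4p]$. Together with (C2), this gives
$$(b-\beta)^\top\{\Gamma(b)-\Gamma(\beta)\}\ge4L^{-3}|b-\beta|^2,\qquad b\in\mathcal B. \tag{B.3}$$
By (3) and the definition of $\widehat\beta$,
$$|\Gamma(\widehat\beta)-\Gamma(\beta)|\le2\sup_{\mathcal B}|\widehat\Gamma-\Gamma|+2|\widehat\Psi-\Psi|.$$
Therefore $|\widehat\beta-\beta|\le CK^{-2d-1}$.

**Proof of Theorem 2.1 (2).** For $|z|\le2$, we have $\partial_z\Lambda\ge1/L$, and $\Lambda$ is uniformly Lipschitz in $b$. By (4), (B.1), (B.2) and the definition of $\widehat H$,
$$\|\widehat H-H\|_{\mathcal I}\le C(K^{-d-1}+|\widehat\beta-\beta|+n^{-1/8})\le CK^{-d-1}.\qquad\square$$

## Appendix C. Proofs of the Lower Bounds

**Proof of Proposition 3.1.** Let $M_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$, whose inverse is $M_{-a}$. Since $\kappa_r(t)=-2\arg(1-re^{\mathrm it})$,
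$$e^{\mathrm iN\chi_\vartheta(z)}=M_{re^{\mathrm i\vartheta}}(e^{\mathrm iNz}),\qquad e^{\mathrm iN\Pi(z)}=M_\rho(e^{\mathrm iNz}).$$
Put $a=re^{\mathrm i\omega}$. Then $ae^{\mathrm i\gamma}=re^{\mathrm i\pi/4}$ and $1+\mathrm ir^2=\sqrt{1+r^4}\,e^{\mathrm i\gamma}$. Consequently,
$$\begin{pmatrix}1&-a\\-\bar a&1\end{pmatrix}\begin{pmatrix}e^{-\mathrm i\gamma}&0\\0&e^{\mathrm i\gamma}\end{pmatrix}\begin{pmatrix}1&-\bar a\\-a&1\end{pmatrix}=\sqrt{1+r^4}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.$$
This identity and its complex conjugate say that
$$M_{-a}\circ M_\rho=e^{-2\mathrm i\gamma}M_{\bar a},\qquad M_{-\bar a}\circ M_\rho=e^{2\mathrm i\gamma}M_a.$$
Hence (6) holds modulo $2\pi/N$. Both sides of (6) are continuous in $r$ and equal $z$ at $r=0$, so (6) holds exactly. $\square$

### C.1. Preliminaries

Let $Q_{f,\theta}$ be the law of $(T^*,W^*)$, and let $P_{f,\theta}$ be the law of one observation. Enrolment conditions on an event of probability $\mu$, and independent censoring does not increase total variation distance. Thus, for any two models,
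$$\|P-P'\|_1\le2\mu^{-1}\|Q-Q'\|_1. \tag{C.1}$$
When bounding such distances we may take $\Sigma_\eta=\sigma^2I$, with $\sigma^2$ the smallest eigenvalue of $\Sigma_\eta$. The general case follows by adding independent noise.

If $\|P-P'\|_1<1/(2n)$, then $P^n$ and $P'^n$ differ by at most $1/4$ on any event. For disjoint events $E,E'$, this gives Le Cam's two-point inequality
$$P^n(E^c)+P'^n(E'^c)\ge3/4. \tag{C.2}$$
Independent randomization does not affect it.

Fix $0<\delta<1/4$, and put
$$N=\lceil7\ell_n/\delta\rceil,\qquad m=\lfloor\delta N\rfloor,\qquad r=\delta^2N^{-d}.$$
Let $\kappa(t)$ be either $\kappa_r(t)$ or $r\sin t$. In both cases $\|\kappa^{(k)}\|_\infty\le C_kr$. Let $f_0$ be a density, possibly depending on $N$, such that for a fixed $C_0\ge1$,
$$\|f_0\|_{(k)}\le C_0^{k+1}\sqrt{k!},\qquad0\le k\le N. \tag{C.3}$$
Take weights $\nu_0=1$ and $\nu_j=\nu_{-j}\ge\delta N^{-\alpha}|j|^{-\alpha-2}$ for $j\ne0$. Define
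$$q(z,t)=\{1+\kappa'(t)\}f_0\{z+\kappa(t)/N\}=\sum_{j\in\mathbb Z}q_j(z)e^{\mathrm ijt},$$
$$f(z)=\sum_{j\in\mathbb Z}\nu_j^{-1}q_j(z)e^{\mathrm ijNz}. \tag{C.4}$$
Let $B$ be a sum of $m$ independent uniform variables on $[-\pi/N,\pi/N]$. Then $|B|\le\pi\delta$ and $\operatorname{var}(B)\to0$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

**Lemma C.1.** The following hold for all large $n$.

(1) The function $f$ is real, belongs to $C^{s+1}$ and has integral one. Moreover,
$$\|f-f_0\|_{(k)}\le C\delta N^{k-s},\qquad0\le k\le s+1,$$
where $C$ depends only on $C_0,s,\alpha$.

(2) Let $U=U_0+B$, where $U_0$ is independent of $B$ and has a $C_c^\infty$ density. Let $g_U$ be the density of $U$. Let $\Omega$ be a nonnegative measure of period $2\pi/N$ with Fourier series $\sum_kc_ke^{\mathrm ikNv}\,dv$ and $c_0=1$. Then $g_U\Omega$ is a probability measure with the mean and variance of $U$. Moreover, the functions
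$$\int f(z-v)\phi_\sigma(w-v)g_U(v)\,\Omega(dv)$$
and
$$\sum_j\frac{c_j}{\nu_j}e^{\mathrm ijNz}E\{q_j(z-U)\phi_\sigma(w-U)\} \tag{C.5}$$
differ by at most $n^{-2}$ in $L^1(dz\,dw)$. This holds uniformly in $U_0$, in $\Omega$, and in $\sigma$ bounded away from zero.

**Proof.** (1) Let $F_0$ be the distribution function of $f_0$. Then
$$q=(\partial_z+N\partial_t)F_0\{z+\kappa(t)/N\}.$$
It follows that
$$q_0(z)=\frac1{2\pi}\int_0^{2\pi}f_0\{z+\kappa(t)/N\}\,dt. \tag{C.6}$$
For $j\ne0$, it also follows that $q_j(z)e^{\mathrm ijNz}$ is the derivative of a function that vanishes at $\pm\infty$. Hence that term has integral zero.

Put $J=d+5$. The derivative $\partial_t^J\partial_z^kq$ is a linear combination of $f_0^{(k+l)}\{z+\kappa(t)/N\}$, $0\le l\le J$. The coefficients are $O(r)$ and do not depend on $k$. Integrating by parts $J$ times in $t$ gives
$$\|q_j\|_{(k)}\le Cr|j|^{-J}\|f_0\|_{(k+J)},\qquad j\ne0,\quad k+J\le N, \tag{C.7}$$
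with $C$ independent of $k$.

For $k\le s+1$ and $j\ne0$, the $j$th term of (C.4) therefore has $\|\cdot\|_{(k)}$ norm at most $C\delta N^{k-s}j^{-2}$. Also, (C.6) gives $\|q_0-f_0\|_{(k)}\le Cr/N$. Summing these bounds and using $q_{-j}=\bar q_j$ proves (1).

(2) For an integer $l\ne0$, the function $\{e^{\mathrm ilNv}-(-1)^l\}/(\mathrm ilN)$ is a primitive of $e^{\mathrm ilNv}$. It vanishes at $\pm\pi/N$ and is bounded by $2/(|l|N)$. Integrating by parts once in each uniform summand of $B$ gives, for $\Phi\in C^m$,
$$|E\{\Phi(U)e^{\mathrm ilNU}\}|\le\Big(\frac2{|l|N}\Big)^mE|\Phi^{(m)}(U)|. \tag{C.8}$$
Taking $\Phi(v)=1,v,v^2$ proves the assertions about $g_U\Omega$.

Expanding $f$ and $\Omega$, the first function in (2) becomes
$$\sum_{j,k}\frac{c_k}{\nu_j}e^{\mathrm ijNz}E\{q_j(z-U)\phi_\sigma(w-U)e^{\mathrm i(k-j)NU}\}.$$
The terms with $k=j$ give (C.5).

For the other terms, note that $|c_k|\le1$. By (C.3), (C.6) and (C.7),
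$$\sum_j\nu_j^{-1}\|q_j^{(k)}\|_1\le C^{k+1}\sqrt{k!},\qquad k\le m.$$
The $L^2$ norms of the Hermite polynomials give $\|\phi_\sigma^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. By (C.8) and Leibniz's rule, the remaining terms have total $L^1$ norm at most
$$\sum_{l\ne0}\Big(\frac2{|l|N}\Big)^m\sum_{k=0}^m\binom mkC^{k+1}\sigma^{k-m}\sqrt{k!(m-k)!}\le C_1^{m+1}N^{-m/2}$$
for a constant $C_1$. For large $n$, this is at most $N^{-m/3}=n^{-7/3+o(1)}\le n^{-2}$. $\square$

### C.2. Two Nearly Indistinguishable Models

Call $f_0$ a *regular density* if the bound in (C.3) holds for all $k$ and $\inf_ze^{|z|}f_0(z)>0$.

Regular densities are dense in $\mathbb F$. Indeed, let $f_*$ be a density with $\|f_*\|_{(s+1)}<\infty$, and let $f_{\rm L}$ be the logistic density. The density $\{(1-\tau)f_*+\tau f_{\rm L}\}*\phi_\tau$ tends to $f_*$ in $\|\cdot\|_{(s)}$ as $\tau\to0$. It is regular because $f_{\rm L}(z)\ge e^{-|z|}/4$ and
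$$\int e^{|z|}|\phi_\tau^{(k)}(z)|\,dz\le C\tau^{-k}\sqrt{k!},\qquad0<\tau\le1.$$

**Lemma C.2.** Let $p\ge2$. Fix a regular density $f_0$, a regular point $\theta$ and a number $\tau>0$. There is $c>0$ with the following property. For all large $n$, there are $f\in\mathbb F$ within distance $\tau$ of $f_0$, and $\theta^{(0)},\theta^{(1)}\in\Theta_*$ within distance $\tau$ of $\theta$, such that
$$\|P_{f,\theta^{(0)}}-P_{f,\theta^{(1)}}\|_1<\frac1{2n},$$
$$|\beta^{(0)}-\beta^{(1)}|\ge c\,\ell_n^{-2d-1},\qquad\|H^{(0)}-H^{(1)}\|_{\mathcal I}\ge c\,\ell_n^{-d-1}.$$

**Proof.** Write $\theta=(b,u,g_{-1},g_1)$, with transformation $H$. Take $\kappa=\kappa_r$, and take $\nu_j=\delta N^{-\alpha}|j|^{-\alpha-2}$ for $j\ne0$. We choose $\delta$ small and then $n$ large.

Define $f$ by (C.4). Lemma C.1(1) with $k=0$ shows that $f>0$. The cases $k=s$ and $k=s+1$ show that $f$ belongs to $\mathbb F$ and is within $\tau$ of $f_0$.

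The function $\nu(t)=\sum_j\nu_je^{\mathrm ijt}$ satisfies
$$\|(\nu-1)^{(k)}\|_\infty\le4\delta N^{-\alpha},\qquad0\le k\le\alpha. \tag{C.9}$$
In particular, it is positive. Let $U_x$ be the sum of $B$ and an independent variable with density $g_x$. In the notation of Proposition 3.1, define two models as follows.

| Model $i$ | $b^{(i)}$ | $H^{(i)}$ | Phase $\vartheta_x^{(i)}$ in arm $x$ |
|---|---|---|---|
| 0 | $b$ | $H$ | $-x\omega$ |
| 1 | $b-\Delta$ | $\Pi\circ H$ | $x\omega+\pi$ |

Their covariate densities are
$$g_x^{[i]}(v)=g_{U_x}(v)\,\nu\{Nv+Nb^{(i)}x-\vartheta_x^{(i)}\}.$$

We first check that both models belong to $\Theta_*$. The functions $g_x^{[i]}$ integrate to one by Lemma C.1(2). For small $\delta$, they have compact support in $(-1,1)$. By (C.9) and $\operatorname{var}(B)\to0$,
$$\sum_{k=0}^\alpha\|(g_x^{[i]}-g_x)^{(k)}\|_1\le C\delta+o(1).$$
Passing from $H$ to $\Pi\circ H$ adds $N^{-1}\kappa_\rho[N\{y+u(y)\}]$ to $u(y)$. This function has period $2\pi$ and $C^1$ norm $O(r)$. Hence both models are within $\tau$ of $\theta$ and retain its strict inequalities. By mollifying their covariate densities, we see that they are limits of regular points.

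Next we compare the two laws. Apply Lemma C.1(2) in arm $x$ of model $i$, with
$$c_j=\nu_j\exp[\mathrm ij\{Nb^{(i)}x-\vartheta\}],\qquad\vartheta=\vartheta_x^{(i)},$$
and translate the first coordinate by $b^{(i)}x$. The conditional density of $(H^{(i)}(T^*),W_1^*)$ is then within $n^{-2}$ in $L^1$ of
$$E\{q(z-b^{(i)}x-U_x,\,Nz-\vartheta)\,\phi_\sigma(w-U_x)\}.$$
By the definition of $q$, this equals
$$\chi_\vartheta'(z)\,E[f_0\{\chi_\vartheta(z)-b^{(i)}x-U_x\}\,\phi_\sigma(w-U_x)].$$
The corresponding law of $(T^*,W_1^*)$ is described by
$$\chi_{\vartheta_x^{(i)}}\{H^{(i)}(T^*)\}-b^{(i)}x=U_x+\epsilon_0,\qquad W_1^*=U_x+\eta_1,$$
where $U_x$, $\epsilon_0\sim f_0$ and $\eta_1$ are independent.

By (6), the left side of the first equation is the same increasing function of $T^*$ for $i=0$ and $i=1$. The two approximating laws therefore coincide. The other coordinates of $W^*$ are generated in the same way in both models. Thus
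$$\|Q_{f,\theta^{(0)}}-Q_{f,\theta^{(1)}}\|_1\le2n^{-2},$$
and (A.1) and (C.1) give the first assertion.

Finally, $\Delta\ge r^2/N$. For large $N$, the interval $H(\mathcal I)$ has length greater than $2\pi/N$. Hence
$$\|\Pi\circ H-H\|_{\mathcal I}\ge\frac{\kappa_\rho(\pi/2)}N=\frac{2\arctan\rho}N\ge\frac rN.$$
Substituting the values of $r$ and $N$ completes the proof. $\square$

**Proof of Theorem 2.2 (1) and (2).** Take $f_0=f_{\rm L}*\phi_1$, $b=0$ and $u=0$. Let $g_{-1}=g_1$ be a fixed $C_c^\infty(-1,1)$ density. For large $L$ and small $\tau$, the density given by Lemma C.2 belongs to $\mathcal F$.

Apply (C.2) to the events that the estimation error is less than half the separation. One of the two risks is at least $3/16$ times that separation. This proves both parts for $p\ge2$.

For part (2) with $p=1$, keep only the arm $x=1$ and absorb its intercept into the transformation. Thus $\beta=-1$, $H^{(0)}=y$ and $H^{(1)}=\Pi\circ y+\Delta$. The checks of (C2) and (C3) and the bound on the distance between the laws are unchanged. Since $\Delta>0$, the separation is still at least $r/N$. $\square$

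**Proof of Theorem 2.2 (3).** Take $\delta=1/20$, $\kappa(t)=r\sin t$ and $\nu_j=1$ for all $j$. Put
$$a=r/N,\qquad\lambda=(1+a^2/2)^{1/2}.$$
Let $\xi_0,\xi_1,\dots$ be independent sines of uniform angles, and define
$$\epsilon_0=a\sum_{k\ge1}\lambda^{-k}\xi_k.$$
Then $\epsilon_0$ has mean zero and variance one, and
$$\epsilon_0+a\xi_0\overset{d}{=}\lambda\epsilon_0. \tag{C.10}$$

We first show that $\epsilon_0$ has a density $f_0$ satisfying (C.3). We have $Ee^{\zeta\xi_0}=I_0(\zeta)$, the modified Bessel function. For $|t|\le1$, the function $v\mapsto I_0(t+\mathrm iv)/I_0(t)$ is the characteristic function of an absolutely continuous law on $[-1,1]$.

Uniformly in $|t|\le1$, its modulus is at most $1-c'v^2$ near zero and is bounded away from one on compact sets excluding zero. By the usual Bessel asymptotics, it is $O(|v|^{-1/2})$ at infinity. Since $I_0(t)\le e^{t^2/4}$, there is an absolute constant $c\in(0,1)$ such that
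$$|I_0(t+\mathrm iv)|\le e^{t^2/4}(1+v^2)^{-c},\qquad|t|\le1.$$

At least $a^{-2}$ indices $j\ge1$ satisfy $\lambda^{-j}\ge1/2$. For large $N$, $k\le N$ and $|t|\le1$, we obtain
$$|Ee^{(t+\mathrm iv)\epsilon_0}|\le e^{1/2}\Big(1+\frac{a^2v^2}4\Big)^{-c/a^2}\le e^{1/2}\Big(1+\frac{cv^2}{4k+4}\Big)^{-k-1}.$$
The last step uses $k+1\le c/a^2$ and the fact that $(1+x/z)^z$ increases in $z>0$ for $x\ge0$. Fourier inversion with $t=\pm1$ now gives
$$e^{|z|}|f_0^{(k)}(z)|\le C\int(1+v^2)^{k/2}\Big(1+\frac{cv^2}{4k+4}\Big)^{-k-1}dv\le C'\Big(\frac{4k+4}c\Big)^{(k+1)/2}.$$
This proves (C.3) with an absolute constant $C_0$.

By Lindeberg's theorem and equicontinuity, $f_0\to\phi_1$ locally uniformly. Also, $f(z)=q(z,Nz)\ge0$. Lemma C.1(1) therefore shows that $f\in\mathcal F$ for large $n$.

Let $U=U_0+B+B'/\lambda$, where the summands are independent, $B'$ is a copy of $B$, and $U_0$ has a fixed $C_c^\infty(-1/2,1/2)$ density. Then $|U|<1$.

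In the first model, take $\beta=-1$ and $H=\chi^{-1}\circ y$, where $\chi(z)=z+a\sin Nz$. Let $G=g_U\Omega$, where $\Omega$ puts mass $2\pi/N$ at each point of $(2\pi/N)\mathbb Z$. All its Fourier coefficients equal one. By Lemma C.1(2), the law of $(y(T^*),W^*)$ is within $n^{-2}$ of the law of $(U+\epsilon_0,U+\eta)$.

In the second model, take $\beta=-\lambda$, $H=\lambda y$ and $X^*=U$. Apply Lemma C.1(2) to $\lambda U=(\lambda U_0+\lambda B)+B'$, with Lebesgue measure as $\Omega$ and with $\lambda\sigma$ in place of $\sigma$. Only $j=0$ remains in (C.5). By (C.6) and (C.10), $q_0$ is the density of $\lambda\epsilon_0$. Dividing both coordinates by $\lambda$, we again find that the law of $(y(T^*),W^*)$ is within $n^{-2}$ of the law of $(U+\epsilon_0,U+\eta)$.

Both covariate distributions have variance $\operatorname{var}(U)\ge\operatorname{var}(U_0)$. The first transformation has the form $y+u(y)$, where $u$ has $C^1$ norm $O(r)$. For the second, the derivative of $e^H/(1+e^H)$ is at most $\lambda$. Hence both models belong to $\Theta$.

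Their regression parameters differ by $\lambda-1\ge a^2/5\ge c\,\ell_n^{-2s-2}$. The result follows from (A.1), (C.1) and (C.2). $\square$

**Proof of Theorem 2.3.** On $\Theta_*$, the density of $(T^*,X_1^*)$ in arm $x$ is
$$H'(t)f\{H(t)-v-bx\}g_x(v).$$
Changing $f$ or $g_x$ changes this density, in $L^1$, by at most the $L^1$ size of the change. By Scheffé's lemma, the density is also $L^1$-continuous in $(b,u)$. Thus (C.1) shows that $P_{f,\theta}$ is continuous in total variation in each of $f$ and $\theta$.

Let $O_1,O_2,\dots$ be a countable base of nonempty open subsets of $\Theta_*$. Let $\mathcal U_{j,k}$ be the set of $f\in\mathbb F$ for which there are $n\ge k$ and $\theta^{(0)},\theta^{(1)}\in O_j$ with
$$\|P_{f,\theta^{(0)}}-P_{f,\theta^{(1)}}\|_1<\frac1{2n},$$
$$|\beta^{(0)}-\beta^{(1)}|>2e_n\ell_n^{-2d-1},\qquad\|H^{(0)}-H^{(1)}\|_{\mathcal I}>2e_n\ell_n^{-d-1}.$$
This set is open by continuity. It is dense by Lemma C.2, because regular densities and regular points are dense and $e_n\to0$. Hence $\bigcap_{j,k}\mathcal U_{j,k}$ is residual.

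Fix $f$ in this intersection and a sequence of estimators. Define
$$\mathcal A_k=\Big\{\theta\in\Theta_*:P^n_{f,\theta}\big(|\widetilde\beta_n-\beta|>e_n\ell_n^{-2d-1}\big)\le\tfrac13\text{ for all }n\ge k\Big\}.$$
By continuity in total variation and Fatou's lemma, each probability is lower semicontinuous in $\theta$. Thus $\mathcal A_k$ is closed.

If $\mathcal A_k$ contained some $O_j$, the pair supplied by $f\in\mathcal U_{j,k}$ would have error probabilities summing to at most $2/3$. This contradicts (C.2). Hence every $\mathcal A_k$ is nowhere dense, and part (1) holds outside $\bigcup_k\mathcal A_k$.

The same argument with the loss $\|\widetilde H_n-H\|_{\mathcal I}$ gives part (2) on a residual set. Intersecting the two residual sets completes the proof. $\square$
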